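# Governance Attacks on Stablecoins with Hedgeable Tokens: A Closed Form Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decentralized stablecoin is usually considered secure if its governance tokens are worth enough that a controlling holder loses by attacking it. We let that holder hedge anonymously against rational market makers. The market is a Kyle market with Gaussian uninformed orders, risk neutral agents and no position limits. Fees and collateral are exogenous. We show that, as trading becomes frequent, the holder's gain in every equilibrium is the value of an American option on twice the uninformed order flow. With stationary fees and collateral we obtain the limiting attack time, extractable value and token price in closed form. The probability of an eventual attack tends to one for every token value, and beyond an explicit level a more valuable token increases extractable value. The results cover all exact equilibria and all approximate equilibria with vanishing error. We prove that the latter exist in the stationary model.

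## 1 Introduction

The usual defense of token governance is that an attack destroys the tokens needed to carry it out. Huo, Klages-Mundt, Minca, Münter and Wind [1] make this precise for stablecoins. Let $W$ be the present value of the fees paid to governance (GOV) tokens. Let $\zeta$ be the share needed for control, $L$ the collateral that can be stolen, and $\alpha$ an outside cost of attacking. Their system is secure when

$$\alpha+\zeta W\ge L. \tag{1}$$

The design lesson is to make GOV valuable enough.

Condition (1) assumes that whoever holds the votes also bears the loss. However, a governor can keep its tokens and sell their price exposure. Its counterparties understand this, and they mark the price down when they suspect it. Whether that response protects the system is an equilibrium question, which we answer.

*Related work.* Gains from abusing control are known as governance extractable value [3,4]. Conditions like (1) also support the security of oracles and prediction markets [5,6]. Chung and Liu-Zhang [7] show how a coalition can escape algorithmic slashing, and leave aside the fall in token value. That fall is the deterrent we study. The danger of an attacker with an outside short position has long been noted [8,9]. In corporate finance it is called empty voting [10,11].

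Our market is that of Kyle [12]. Kyle and Vila [13] let the large trader affect the value of the asset. The closest work is by Back, Collin-Dufresne, Fos, Li and Ljungqvist [14]. They construct an equilibrium in which an activist with a private Gaussian stake creates or destroys value at a fixed date. Our coefficient 2 appears in their formulas in the singular limit where the stake becomes public. In [15,16] the terminal date is random but exogenous. Here the trader chooses the date, the horizon is infinite, there is no exogenous private information, and we determine the limiting outcome of *every* equilibrium.

The proofs borrow three ideas. These are the minimax view of insider trading [17,18], inconspicuous orders [19], and linear transformations that preserve the law of Gaussian noise (see [20]).

*Incentive security.* Klages-Mundt et al. [2] conjectured that fully decentralized stablecoins with flexible governance cannot sustain long-term participation at realistic parameter values. Their reason is that fees cannot support a large enough $W$. We find an obstruction that needs no restriction on $W$. It requires instead that GOV can be hedged, and it takes vault behavior as given. We do not settle the conjecture for tokens that cannot be hedged.

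*This paper.* Section 2 adds a hedging market to the attack model of [1]. Section 3 shows that the trading game reduces, up to an explicit error, to a single optimal stopping problem (Theorem 1). Section 4 solves the stationary model in the limit of frequent trading (Theorem 2). It then derives the consequences for token value and for the veto mechanism discussed in [1,3].

## 2 Model

Dates $n=0,1,2,\dots$ are a time $\Delta$ apart. Agents are risk neutral, amounts are discounted to date 0, and the supply of GOV is one. One adversary is publicly known to hold the controlling share $\zeta$. Table 1 lists the notation.

**Table 1.** Notation

| Variable | Definition |
|---|---|
| $\Pi_n$ | Value of all fees after date $n$ if no attack occurs; $W=\Pi_0>0$ |
| $\Lambda_n$ | Proceeds of an attack at date $n$, net of outside costs |
| $C_n$ | Net cost of an unhedged attack, $\zeta\Pi_n-\Lambda_n$ |
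| $\rho$ | Discount rate |
| $\nu$ | Volatility of uninformed order flow, $\nu>0$ |
| $x_n,\ z_n,\ y_n$ | Adversary's order, uninformed order, and their sum |
| $X_n,\ Z_n,\ Y_n$ | Cumulative sums of these orders |
| $M_n$ | Markdown of the token price for attack risk |
| $\tau$ | Date of the attack, possibly infinite |

*Fees and collateral.* Public information is a sequence of random vectors generating a filtration $(\mathcal H_n)$, with $\mathcal H_0$ trivial. We call it the fundamentals. The fee $g_n\ge0$ and the proceeds $\Lambda_n$ are adapted to it. An attack at date $n$ ends all later fees, whose value is

$$\Pi_n=\mathbb E\Big[\sum_{j>n}g_j\,\Big|\,\mathcal H_n\Big].$$

This is a nonnegative supermartingale.

**Assumption 1.** For some $\rho>0$ and all $n$, $\mathbb E\Pi_n\le We^{-\rho n\Delta}$. Also $\sum_n\mathbb E|C_n|<\infty$.

We maintain this assumption throughout. It allows random fees and log-normal collateral prices.

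The model of [1] is the *stationary case*

$$\Pi_n=We^{-\rho n\Delta},\qquad C_n=m\,\Pi_n,\qquad m=\zeta+\frac{\alpha-L}{W}. \tag{2}$$

In their notation, $W=F(e^\delta-1)/(1-r)$, $L=\gamma Ne^{\sigma^2/2}$ and $\rho=-\log r$. We call $m$ the *security margin*. Condition (1) says that $m\ge0$.

*The hedging market.* A synthetic token pays the same fees as GOV and carries no vote. At each date $n\ge1$ up to the attack, events occur in this order.

1. The fundamentals are revealed and the fee is paid.
2. The adversary submits an order $x_n\in[-1,1]$. Uninformed traders submit $z_n\sim N(0,s^2)$, where $s=\nu\sqrt\Delta$.
3. Market makers observe $y_n=x_n+z_n$ and fill all orders at the price $\Pi_n-M_n$.
4. The adversary may attack.

The adversary may also attack at date 0. It has a private uniform random variable $\omega$. The $z_n$, $\omega$ and the fundamentals are independent.

*Adversary's perspective.* The adversary infers past uninformed orders from the public flow. Its information is therefore $\mathcal F_n=\sigma(\mathcal H_n,\omega,z_1,\dots,z_n)$. A *strategy* consists of an $\mathcal F$-stopping time $\tau$ and orders $x_n$ that are $\mathcal F_{n-1}\vee\mathcal H_n$-measurable and vanish for $n>\tau$. Payoffs evaluated at $\tau$ are zero on $\{\tau=\infty\}$.

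A unit bought at date $n$ pays $\sum_{n<j\le\tau}g_j$, whose conditional mean is $\Pi_n-\mathbb E[\Pi_\tau\mid\mathcal F_n]$. The adversary's expected wealth is thus $\zeta W+J$, where

$$J(x,\tau;M)=\mathbb E\Big[\sum_{n=1}^{\tau}x_n(M_n-\Pi_\tau)-C_\tau\Big]. \tag{3}$$

A governor who never trades or attacks has $J=0$. We use $J$ as the measure of extractable value.

*Market makers' perspective.* A *pricing rule* specifies $M_n\in[0,\Pi_n]$ as a measurable function of the fundamentals up to $n$ and of $y_1,\dots,y_n$. No monotonicity, continuity or Markov property is assumed. Let $\mathcal G_n$ be generated by these variables and by the events $\{\tau\ge j\}$ for $j\le n$. The rule is *efficient* for a strategy if

$$M_n=\mathbb E[\Pi_\tau\mid\mathcal G_n]\quad\text{on }\{\tau\ge n\},\qquad n\ge1. \tag{4}$$

An *$\varepsilon$-equilibrium* is a strategy together with a rule that is efficient for it, such that no other strategy raises (3) by more than $\varepsilon$ against that rule. The case $\varepsilon=0$ is the usual equilibrium of a Kyle market, with mixed strategies allowed.

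## 3 Equilibrium Analysis

Suppose the adversary were handed a short position of $2Z_n$ at the no-attack price, and had only to choose when to attack. It would hold an American option worth

$$V_\Delta=\sup_\tau\ \mathbb E\big[2Z_\tau\Pi_\tau-C_\tau\big], \tag{5}$$

where $\tau$ ranges over $\mathcal F$-stopping times. We bound the equilibrium gain from both sides in terms of this value. Appendix A contains two lemmas on order flow, and Appendix B contains the remaining proofs.

### 3.1 Gain under Arbitrary Prices

The adversary can use a *mirror strategy*. Whenever uninformed traders buy one unit, it sells about two units over the following dates, and conversely. Market makers see a net sale of one unit, which is just as likely to come from uninformed traders alone.

With the right timing, the total flow remains white noise and the adversary's order is almost uncorrelated with anything the market has seen. Its position approaches $-2Z_n$, and no pricing rule can charge it much for this. Put

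$$\eta=\frac{3W\nu}{\sqrt\rho}\,(\rho\Delta)^{1/6}.$$

**Proposition 1 (Guaranteed gain).** There is $\Delta_0>0$, depending only on $\rho$ and $\nu$, with the following property. For every $\Delta\le\Delta_0$, a single strategy achieves $J\ge V_\Delta-\eta$ against every pricing rule.

### 3.2 Gain under Efficient Prices

When prices are efficient, market makers break even, so trading profits come from the uninformed traders. Let

$$\hat z_n=\mathbb E[z_n\mid\mathcal G_n],\qquad \hat Z_n=\hat z_1+\dots+\hat z_n.$$

**Proposition 2 (Two options).** If the pricing rule is efficient for $(x,\tau)$, then

$$J=\tfrac12\,\mathbb E\big[2Z_\tau\Pi_\tau-C_\tau\big]+\tfrac12\,\mathbb E\big[-2\hat Z_\tau\Pi_\tau-C_\tau\big]. \tag{6}$$

Each of the two expectations is at most $V_\Delta$.

The two propositions leave almost no room for an equilibrium to vary.

**Theorem 1.** Under Assumption 1 and for $\Delta\le\Delta_0$, every $\varepsilon$-equilibrium satisfies

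$$V_\Delta-\eta-\varepsilon\ \le\ J\ \le\ V_\Delta .$$

Both expectations in (6) are at least $V_\Delta-2(\eta+\varepsilon)$. In particular, the attack date is a $2(\eta+\varepsilon)$-optimal exercise date for the option (5).

The next result shows that the theorem is not vacuous. We make no claim about existence at $\varepsilon=0$.

**Proposition 3 (Existence).** Suppose that each $\mathcal H_n$ is finite, as we may take it to be in the stationary case. Then an $\varepsilon$-equilibrium exists for every $\Delta>0$ and every $\varepsilon>0$.

## 4 Governance Attacks in Closed Form

We now take the stationary case (2). Write $Z_n=Z(n\Delta)$, where $Z(t)$ is a Brownian motion with variance $\nu^2$ per unit time. Let $\Phi$ be the standard normal distribution function, and define

$$k=\frac{\sqrt{2\rho}}{\nu},\qquad z^*=\max\Big\{0,\ \frac m2+\frac1k\Big\},\qquad T^*=\inf\{t\ge0:Z(t)\ge z^*\}.$$

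**Theorem 2.** Fix the parameters of the stationary case. Take any sequence of $\varepsilon$-equilibria with $\Delta\to0$ and $\varepsilon\to0$.

1. *Attack time.* $\tau\Delta\to T^*$ in probability. Hence, for each $t>0$,
$$\mathbb P(\tau\Delta\le t)\to2\Phi\Big(-\frac{z^*}{\nu\sqrt t}\Big),\qquad\text{and}\qquad\mathbb P(\tau<\infty)\to1 .$$
2. *Extractable value.* $J\to V:=W(2z^*-m)e^{-kz^*}>0$. When $z^*>0$,
$$V=\frac{2W}{k}\exp\Big(-1-\frac{km}{2}\Big). \tag{7}$$
3. *Token price.* The initial value of GOV, $W-\mathbb E\Pi_\tau$, tends to $W(1-e^{-kz^*})$. If $z^*>0$, $t>0$ and $n=\lfloor t/\Delta\rfloor$, then on $\{\tau\ge n\}$ the undiscounted price satisfies
$$e^{\rho n\Delta}(\Pi_n-M_n)=W\big(1-e^{-k(z^*-Z(t))}\big)+o(1)\quad\text{in probability.}$$

A positive margin therefore postpones the attack without preventing it. Condition (1) reappears as the market dries up. As $\nu\to0$, the discount $e^{-kz^*}$ tends to 0 if $m>0$ and to 1 if $m<0$.

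The controlling stake is also worth assembling. An outsider who buys it at the full no-attack price $\zeta W$ and then follows Proposition 1 gains at least $V_\Delta-\eta$. This is positive for small $\Delta$.

**Corollary 1 (Limits of token value).**

(a) In the stationary case with $\alpha<L$, we have $z^*\le\zeta/2+1/k$ for every $W$. The value $V$ is minimized at $W=k(L-\alpha)/2$, where it equals $(L-\alpha)e^{-k\zeta/2}$. For larger $W$ it increases without bound.

(b) In the general model, fix $W,\rho,\nu,\zeta$ and suppose that $\mathbb E\Lambda_n\ge\ell e^{-\rho n\Delta}$ for all $n$, with $\ell>0$ fixed. Whatever the fee process, $\varepsilon$-equilibria satisfy $\liminf J\ge\ell e^{-k\zeta/2}$ as $\Delta,\varepsilon\to0$.

As an illustration, measure time in years and take $\rho=0.1$, $\nu=0.25$, $\zeta=1/2$ and $\alpha=0$. Suppose GOV is worth twice what (1) requires. In the limit it trades at a 29% discount, and the probability of an attack within ten years is 39%. Letting $W\to\infty$ lowers that probability only to 31%.

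We next add a veto, in the spirit of optimistic approval [1,3]. An attempted attack is public and succeeds with probability $\pi\in(0,1]$, independently of everything else. If it is vetoed, the adversary loses control for good, and a fraction $\varphi$ of its tokens passes to other holders. The cost $\alpha$ is paid in either case. Markdowns now lie in $[0,\pi\Pi_n]$.

**Corollary 2 (Vetoes).** Parts 1 and 2 of Theorem 2 hold for the date of the attempt, with $W$ replaced by $\pi W$ and $m$ replaced by

$$m_\pi=\zeta\Big(1+\varphi\,\frac{1-\pi}{\pi}\Big)+\frac{\alpha/\pi-L}{W}.$$

If $\alpha=\varphi=0$, the veto scales extractable value by $\pi$ and does not delay the attempt at all. If $\varphi>0$, the median time to an attempt grows like $\pi^{-2}$ as $\pi\to0$. Extractable value is then exponentially small in $1/\pi$.

## 5 Conclusion

When a controlling governor can hedge anonymously and often, control is an American option on twice the uninformed order flow. In the stationary model, the option is exercised with probability tending to one. The quantity that measures security is $m\sqrt\rho/\nu$, the margin relative to the liquidity of the hedging market.

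Without outside costs, token value can raise $m$ no higher than $\zeta$. Further protection must come from another source, such as a veto that confiscates the attacker's stake or a limit on anonymous hedging.

The model has one adversary, Gaussian order flow, and no risk aversion, trading fees or position limits. Vaults also do not react to the GOV price. Part 3 of Theorem 2 suggests that they should, since the limiting price falls to zero as the attack approaches. Protecting the collateral alone does not prevent the attack, because the theorem holds with $L=0$. Equilibrium with feedback from prices to fees remains open.

## A Order Flow Analysis

By independence, $\Pi$ is also an $\mathcal F$-supermartingale. Hence

$$0\le\mathbb E[\Pi_\tau\mid\mathcal F_n]\le\Pi_n\quad\text{on }\{\tau\ge n\}. \tag{8}$$

Since $\Pi_n$ is $\mathcal G_n$-measurable, we also have $\mathbb E[|\hat z_n|\Pi_n]\le\mathbb E[|z_n|\Pi_n]\le s\,\mathbb E\Pi_n$. With Assumption 1, these bounds make $V_\Delta$ finite and the sums below absolutely convergent.

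### A.1 The Mirror Strategy

Fix $\lambda\in(0,1)$ and put $\theta=1-\lambda^2$. Use $\omega$ to draw $\xi_0\sim N(0,s^2/\theta)$. For all $n\ge1$ define

$$\xi_n=\lambda\xi_{n-1}+z_n,\qquad x_n=-\frac{\theta}{\lambda}\,\xi_{n-1},\qquad y_n=x_n+z_n. \tag{9}$$

The map from $z$ to $y$ is a first order all-pass filter.

**Lemma 1.** The variables $y_1,\dots,y_n,\xi_n$ are independent centered Gaussians, with $\operatorname{Var}y_j=s^2/\lambda^2$ and $\operatorname{Var}\xi_n=s^2/\theta$. Moreover,

$$x_n=\theta(y_n-\xi_n),\qquad X_n=(1+\lambda)(Y_n+\xi_0-\xi_n). \tag{10}$$

*Proof.* Suppose the first claim holds at $n-1$. The pair $(y_n,\xi_n)$ is a linear function of $(\xi_{n-1},z_n)$. It is therefore Gaussian and independent of $y_1,\dots,y_{n-1}$. Its second moments are

$$\operatorname{Var}y_n=s^2+\frac{\theta s^2}{\lambda^2}=\frac{s^2}{\lambda^2},\qquad \operatorname{Var}\xi_n=\frac{\lambda^2s^2}{\theta}+s^2=\frac{s^2}{\theta},\qquad \operatorname{Cov}(y_n,\xi_n)=s^2-\theta\cdot\frac{s^2}{\theta}=0.$$

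This completes the induction.

Next, $y_n-\xi_n=-\xi_{n-1}/\lambda$, which gives the first identity in (10). It also gives $(1+\lambda)(y_n+\xi_{n-1}-\xi_n)=-\theta\xi_{n-1}/\lambda=x_n$. Summing over dates gives the second identity. ∎

### A.2 The Market's Estimate of Uninformed Flow

Fix any strategy, and let $\mathcal G_n^+=\mathcal G_n\vee\sigma(\{\tau>n\})$. Then $\mathcal G_{n-1}^+\subset\mathcal G_n\subset\mathcal G_n^+\subset\mathcal F_n$, and $\tau$ is a $\mathcal G^+$-stopping time.

**Lemma 2.** The process $\hat Z$ is a $\mathcal G^+$-martingale with $\mathbb E\hat Z_n^2\le ns^2$. Moreover, $\mathbb E[-2\hat Z_\tau\Pi_\tau-C_\tau]\le V_\Delta$.

*Proof.* The order $z_n$ is independent of $\mathcal G^+_{n-1}$, so $\mathbb E[\hat z_n\mid\mathcal G_{n-1}^+]=0$. Also $\mathbb E\hat z_n^2\le s^2$. This proves the first claim.

Fix a horizon $H$. Using regular conditional distributions, define

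$$v_H(w)=(2w\Pi_H-C_H)^+,\qquad v_n(w)=\max\big\{2w\Pi_n-C_n,\ \mathbb E[v_{n+1}(w+z_{n+1})\mid\mathcal H_n]\big\}.$$

Each $v_n$ is a nonnegative, convex, $\mathcal H_n$-measurable random function. By backward induction, $v_0(0)$ is the value of (5) when exercise is restricted to $\{0,\dots,H,\infty\}$. Thus $v_0(0)\le V_\Delta$.

Both $v_{n+1}$ and $\hat Z_n$ are $\mathcal G_{n+1}$-measurable. Jensen's inequality gives

$$v_{n+1}(-\hat Z_{n+1})\le\mathbb E\big[v_{n+1}(-\hat Z_n-z_{n+1})\mid\mathcal G_{n+1}\big].$$

By independence and the symmetry of $z_{n+1}$,

$$\mathbb E\big[v_{n+1}(-\hat Z_n-z_{n+1})\mid\mathcal F_n\big]\le v_n(-\hat Z_n).$$

Condition both inequalities on $\mathcal G_n^+$. It follows that $v_n(-\hat Z_n)$ is a nonnegative $\mathcal G^+$-supermartingale. Optional stopping yields

$$\mathbb E[(-2\hat Z_\tau\Pi_\tau-C_\tau)\mathbf 1_{\tau\le H}]\le V_\Delta.$$

Now let $H\to\infty$ and use dominated convergence. ∎

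## B Proofs

**Proposition 1**

*Proof.* Use (9) with $\theta=(\rho\Delta)^{2/3}$. We first ignore the bound $|x_n|\le1$.

*The attack date.* The function $c\mapsto\sup_\tau\mathbb E[cZ_\tau\Pi_\tau-C_\tau]$ is convex. It is even because $Z$ and $-Z$ have the same law. Hence it is nondecreasing for $c\ge0$, and at $c=(1+\lambda)/\lambda>2$ it is at least $V_\Delta$. By conditioning on $\omega$, we may restrict the supremum to rules that do not use $\omega$.

By Lemma 1, $-\lambda Y$ has the law of $Z$, and it is independent of the fundamentals. Apply a nearly optimal rule to $-\lambda Y$. This gives a stopping time $\tau$ of the filtration $\sigma(\mathcal H_n,y_1,\dots,y_n)$ with

$$\mathbb E[-(1+\lambda)Y_\tau\Pi_\tau-C_\tau]\ge V_\Delta-\eta/10. \tag{11}$$

The adversary submits the orders (9) up to $\tau$ and then attacks.

*The cost of trading.* For any pricing rule, $\mathbf 1_{\tau\ge n}M_n$ is a function of the fundamentals and $y_1,\dots,y_n$. It is therefore independent of $\xi_n$. By (10),

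$$\mathbb E[\mathbf 1_{\tau\ge n}x_nM_n]=\theta\,\mathbb E[\mathbf 1_{\tau\ge n}y_nM_n]\ge-\theta\,\mathbb E|y_n|\;\mathbb E\Pi_n .$$

Since $\sum_{n\ge1}\mathbb E\Pi_n\le W/(\rho\Delta)$, the sum of these terms is at least $-\sqrt{2/\pi}\,\theta sW/(\lambda\rho\Delta)$.

*The position at the attack.* The same independence gives $\mathbb E[\Pi_\tau\xi_\tau]=\sum_n\mathbb E[\mathbf 1_{\tau=n}\Pi_n\xi_n]=0$. By (8) at $n=0$, we have $|\mathbb E[\Pi_\tau\xi_0]|\le W\,\mathbb E|\xi_0|$. Then (10) and (11) give

$$\mathbb E[-X_\tau\Pi_\tau-C_\tau]\ge V_\Delta-\frac{\eta}{10}-\sqrt{\frac2\pi}\,\frac{2Ws}{\sqrt\theta}.$$

Our choice of $\theta$ makes $\theta sW/(\rho\Delta)=Ws/\sqrt\theta=\eta/3$. Adding the two bounds,

$$J\ge V_\Delta-\Big[\frac1{10}+\sqrt{\frac2\pi}\;\frac{2+1/\lambda}{3}\Big]\eta .$$

As $\Delta\to0$, the bracket tends to a number below $0.9$.

*The bound on orders.* Let $\chi$ be the first date with $|x_n|>1$. From $\chi$ on, the adversary stops trading. It continues to compute (9) and attacks at the same $\tau$. Prices before $\chi$ are unchanged, so only the terms with $\chi\le n\le\tau$ are removed from (3).

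Put $\varsigma^2=\operatorname{Var}x_n=\theta s^2/\lambda^2$. Then $\mathbb P(\chi\le n)\le2ne^{-1/(2\varsigma^2)}$. By (8) and the Cauchy–Schwarz inequality, $J$ changes by at most

$$\sum_n\mathbb E\big[|x_n|\mathbf 1_{\chi\le n}\big]\,\mathbb E\Pi_n\le W\varsigma\,e^{-1/(4\varsigma^2)}\sum_n\sqrt{2n}\,e^{-\rho n\Delta}.$$

For small $\Delta$ we have $\varsigma^2\le\nu^2\Delta$. The right side is therefore below $\eta/10$ once $\Delta$ is small in terms of $\rho$ and $\nu$. ∎

**Proposition 2**

*Proof.* The variable $\mathbf 1_{\tau\ge n}y_n$ is $\mathcal G_n$-measurable. By (4),

$$\mathbb E[\mathbf 1_{\tau\ge n}y_n(M_n-\Pi_\tau)]=0.$$

Conditioning on $\mathcal G_n$ and using (4) again,

$$\mathbb E[\mathbf 1_{\tau\ge n}z_nM_n]=\mathbb E[\mathbf 1_{\tau\ge n}\hat z_nM_n]=\mathbb E[\mathbf 1_{\tau\ge n}\hat z_n\Pi_\tau].$$

Substitute $x_n=y_n-z_n$ in (3) and sum over $n$. We obtain

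$$J=\mathbb E[(Z_\tau-\hat Z_\tau)\Pi_\tau-C_\tau],$$

which is (6). The first expectation in (6) is at most $V_\Delta$ by definition. The second is at most $V_\Delta$ by Lemma 2. ∎

**Theorem 1**

*Proof.* The strategy of Proposition 1 is an available deviation, so $J\ge V_\Delta-\eta-\varepsilon$. By Proposition 2, $J$ is the average of two numbers that are each at most $V_\Delta$. Hence $J\le V_\Delta$, and each number is at least $2J-V_\Delta$. ∎

**Proposition 3**

*Proof.* Choose a horizon $H$ and a finite grid in $[-1,1]$ containing 0. Partition $\mathbb R$ into finitely many cells: the two tails outside $[-R,R]$, and intervals of length at most $d$.

A *plan* is a pure strategy that uses grid orders, depends only on the fundamentals and the cells of the flows so far, and neither trades nor attacks after $H$. There are finitely many plans. Let $\mathcal K$ be the set of mixtures of plans that give weight at least $\iota>0$ to never trading or attacking.

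For $\mu\in\mathcal K$, Bayes' rule gives an efficient pricing rule. It is zero after $H$. For $n\le H$ it is

$$M^\mu_n=\frac{\sum_p\mu_pI_pw_pa_p}{\sum_p\mu_pI_pw_p},\qquad w_p=\exp\Big(\frac1{s^2}\sum_{j\le n}\big(x^p_jy_j-\tfrac12(x_j^p)^2\big)\Big).$$

Here $x_j^p$ is the order of plan $p$, and $I_p$ indicates that it has not attacked before $n$. When $I_p=1$, the number $a_p\in[0,\Pi_n]$ is the conditional mean of $\Pi_\tau$ under $p$. These three quantities depend on the flows only through their cells.

The denominator is positive, so $J(p;M^\mu)$ is continuous in $\mu$ by dominated convergence. Kakutani's theorem gives a $\mu\in\mathcal K$ that is a best response to $M^\mu$ within $\mathcal K$.

It remains to approximate an arbitrary deviation by a member of $\mathcal K$. Each error below is uniform in $\mu$ and in the deviation.

1. Cancel all orders and attacks after $H$. By (8), this changes $J$ by at most $H\,\mathbb E\Pi_H+\sum_{n>H}(\mathbb E\Pi_n+\mathbb E|C_n|)$, which tends to zero. Fix a large $H$. Payoffs are now bounded, because $\mathcal H_H$ is finite.
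2. Replace $M^\mu$ by its value at one point of each product of cells. On a bounded product, each $w_p$ varies by a factor of at most $e^{Hd/s^2}$. Thus $M_n^\mu$ changes by at most $(e^{2Hd/s^2}-1)\Pi_n$. Under any strategy, a tail is visited with probability at most $H\,\mathbb P(|z_1|>R-1)$. For large $R$ and small $d$, the gain of every such strategy changes arbitrarily little.
3. Against the new rule, the payoff depends only on fundamentals, orders, cells and $\tau$. The law of the next cell depends only on the current order. By backward induction, the best gain is approached by pure strategies that depend only on fundamentals and cells. Round their orders to a grid of mesh $h$. This changes the conditional law of each cell by at most $h/s$ in total variation, and the payoff by $O(h)$. The result is a plan.
4. Restore $M^\mu$, with the error of step 2. Mixing in the passive plan costs $O(\iota)$.

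Choosing $H$ first, and then $R,d,h,\iota$, makes the total error at most $\varepsilon$. ∎

**Theorem 2**

*Proof.* Put $T=\tau\Delta$, $A=e^{-\rho T}$ and $a=e^{-kz^*}$. We use the standard facts that the first passage time $T_b$ of $Z(\cdot)$ to a level $b\ge0$ is finite almost surely, and that

$$\mathbb Ee^{-\rho T_b}=e^{-kb},\qquad \mathbb P(T_b\le t)=2\Phi\big(-b/(\nu\sqrt t)\big).$$

*Step 1: the value.* Let $\kappa=2/(2z^*-m)$. Then $0<\kappa\le k$, with equality if $z^*>0$, so $e^{-\kappa z^*}=a$. The function $f(z)=(2z-m)e^{-\kappa z}$ increases strictly up to $z^*$ and decreases strictly afterwards. Its maximum is $f(z^*)=V/W>0$.

The process $\mathcal E_n=\exp(\kappa Z_n-\rho n\Delta)$ is a supermartingale with $\mathcal E_0=1$. Set $\mathcal E_\infty=0$. For any stopping time,

$$\frac VW-\mathbb E[A(2Z_\tau-m)]=f(z^*)\,(1-\mathbb E\mathcal E_\tau)+\mathbb E\big[\mathcal E_\tau\,(f(z^*)-f(Z_\tau))\big]. \tag{12}$$

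Both terms on the right are nonnegative, so $V_\Delta\le V$.

Conversely, stop at the first date with $Z_n\ge z^*$. The corresponding time converges almost surely to $T^*$, because Brownian motion exceeds a level on open intervals arbitrarily soon after hitting it. Hence $\liminf V_\Delta\ge W(2z^*-m)a=V$. Part 2 now follows from Theorem 1.

*Step 2: the attack is not late.* By Theorem 1, the left side of (12) tends to zero at the equilibrium $\tau$. Thus $\mathbb E\mathcal E_\tau\to1$, and for every $d>0$,

$$\mathbb E\big[\mathcal E_\tau\mathbf 1_{|Z_\tau-z^*|>d}\big]\to0. \tag{13}$$

On $\{|Z_\tau-z^*|\le d\}$ we have $\mathcal E_\tau\le e^{\kappa d}A/a$. Since $d$ is arbitrary,

$$\mathbb E(\mathcal E_\tau-A/a)^+\to0. \tag{14}$$

In particular, $\liminf\mathbb EA\ge a=\mathbb Ee^{-\rho T^*}$.

*Step 3: the attack is not early.* We claim that $\mathbb E(A-e^{-\rho T^*})^+\to0$. This is trivial if $z^*=0$. Otherwise fix $d\in(0,z^*)$ and $t,K>0$.

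On the event $\{T\le t,\ \min_{[0,t]}Z\ge-K\}$ we have $\mathcal E_\tau\ge e^{-\kappa K-\rho t}$. On $\{T<T_{z^*-d}\}$ we have $Z_\tau<z^*-d$. Using (13) and then letting $K\to\infty$, we get $\mathbb P(T\le t,\ T<T_{z^*-d})\to0$. Hence

$$\limsup\mathbb E(A-e^{-\rho T^*})^+\le e^{-\rho t}+e^{-k(z^*-d)}-e^{-kz^*}.$$

Letting $t\to\infty$ and $d\to0$ proves the claim.

With Step 2, this gives $A\to e^{-\rho T^*}$ in $L^1$. Since $T^*$ is finite, $T\to T^*$ in probability. This proves part 1 and the first statement of part 3.

*Step 4: later prices.* Let $z^*>0$, so that $\kappa=k$. Put $\hat{\mathcal E}_n=\exp(-k\hat Z_n-\rho n\Delta)$ and $\hat{\mathcal E}_\infty=0$. By Jensen's inequality, this is a $\mathcal G^+$-supermartingale. Theorem 1 also bounds the second expectation in (6), so (12)–(14) hold for $-\hat Z$ and $\hat{\mathcal E}$.

The means of $\mathcal E_\tau$, $\hat{\mathcal E}_\tau$ and $A/a$ all tend to 1. By (14), both $\mathcal E_\tau-A/a$ and $\hat{\mathcal E}_\tau-A/a$ therefore tend to zero in $L^1$.

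For $n=\lfloor t/\Delta\rfloor$ define

$$Q=\mathcal E_{n\wedge\tau},\qquad\hat Q=\hat{\mathcal E}_{n\wedge\tau},\qquad\bar Q=\mathbb E[Q\mid\mathcal G_n].$$

The variable $\hat Q$ is $\mathcal G_n$-measurable. We have $Q\ge\mathbb E[\mathcal E_\tau\mid\mathcal F_n]$ and $\hat Q\ge\mathbb E[\hat{\mathcal E}_\tau\mid\mathcal G_n]$, while $\mathbb EQ\le1$ and $\mathbb E\hat Q\le1$. Both gaps thus vanish in $L^1$. It follows that

$$\bar Q-\mathbb E[A\mid\mathcal G_n]/a\to0\quad\text{and}\quad\bar Q-\hat Q\to0\quad\text{in }L^1. \tag{15}$$

Optional stopping for $Z$ and $\hat Z$ gives

$$\mathbb E\log Q=-\rho\Delta\,\mathbb E(n\wedge\tau)=\mathbb E\log\hat Q.$$

Both logarithms are bounded in $L^2$, using Lemma 2 for the second. So is $\log\bar Q$, because $\mathbb E[\log Q\mid\mathcal G_n]\le\log\bar Q\le\bar Q^{1/2}$. By (15) and tightness, $\log\bar Q-\log\hat Q\to0$ in probability. By uniform integrability it also tends to zero in $L^1$. Since $\mathbb E[Q/\bar Q]=1$,

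$$\mathbb E\big[Q/\bar Q-1-\log(Q/\bar Q)\big]=\mathbb E\log\bar Q-\mathbb E\log Q\to0 .$$

The function $q-1-\log q$ is nonnegative, and it is bounded away from zero outside any neighborhood of 1. Thus $Q/\bar Q\to1$ in probability.

By (4) and (15), on $\{\tau\ge n\}$ we have $M_n=Wa\,e^{kZ_n-\rho n\Delta}+o(1)$ in probability. This is the stated price. ∎

**Corollary 1**

*Proof.* (a) Put $\ell=L-\alpha>0$. Then $m<\zeta$, which gives the bound on $z^*$.

Stop at the first date with $2Z_n\ge\zeta$. The payoff in (5) is then at least $\ell e^{-\rho n\Delta}$. Step 1 of the previous proof gives $V\ge\ell e^{-k\zeta/2}$ for every $W$.

For $W\ge k\ell/2$ we have $z^*\ge\zeta/2>0$, and (7) reads

$$V=\frac{2W}{k}\exp\Big(-1-\frac{k\zeta}2+\frac{k\ell}{2W}\Big).$$

This equals $\ell e^{-k\zeta/2}$ at $W=k\ell/2$. Beyond that point its logarithmic derivative $1/W-k\ell/(2W^2)$ is positive, and $V/W$ has a positive limit.

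(b) Let $\tau$ be the same stopping date. It is independent of the fundamentals, and $2Z_\tau\Pi_\tau-C_\tau\ge\Lambda_\tau$. Hence

$$V_\Delta\ge\mathbb E\Lambda_\tau\ge\ell\,\mathbb Ee^{-\rho\tau\Delta}\to\ell e^{-k\zeta/2}.$$

Now apply Theorem 1. ∎

**Corollary 2**

*Proof.* An attempt at date $n$ lowers the value of a synthetic unit by $\pi\Pi_n$ in expectation. Its expected unhedged cost is

$$e^{-\rho n\Delta}\big[\zeta(\pi+\varphi(1-\pi))W+\alpha-\pi L\big]=m_\pi\cdot\pi\Pi_n .$$

After a veto no attack risk remains, so later trades are at the no-attack price and have zero expected gain. Thus (3) and (4) are those of the stationary case with parameters $\pi W$ and $m_\pi$. Theorem 2 applies. ∎
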